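\documentclass[12pt]{amsart}

\usepackage{mathtools, amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[a4paper, margin=2.71cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\pp}[1]{\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\hd}{\mathbf t}

\title[A One-Step Proof of Random-Walk Concentration]
{A One-Step Proof of the Random-Walk Concentration Principle
for Occupancy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sclosa, Mandjes, and Bick showed that a random walk controls the deviations of
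neighborhood averages in an occupancy process on a finite graph, for Lipschitz
switching probabilities and a deterministic initial state.
We derive their theorem from a single one-step inequality, with no lemmas and no
coupling. The idea is to track the largest error among weighted neighborhood
averages. Under the same hypotheses, the argument halves the bound and gives it
in~$L^2$, and a change of norm gives Gaussian tails.
It also proves a corrected form of their theorem on polynomial observables, which
needs an additional term depending on the degrees.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
In an occupancy process, the vertices of a graph switch on and off in parallel,
with probabilities set by their neighbors. Such processes serve as models of
metapopulations, epidemics, and dynamic random graphs; cf.~\cite{BMP, HMP}.
The main theorem of Sclosa, Mandjes, and Bick~\cite[Theorem~1]{SMB} compares the
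process with a deterministic one, and bounds the error near each vertex in terms of
the degrees that a random walker meets. The purpose of this paper is to give a
simpler proof of that theorem.

We prove two theorems by one argument. The first contains the theorem just
described, and the second treats polynomials of the states.
The original proof estimates one time step for an arbitrary linear functional,
turns this by induction into a recursion over all earlier times, and solves that
recursion by a second induction over sums along paths.
We keep its decomposition of a time step, but apply it to a quantity for which the
recursion closes at once.
The other established approach to estimates of this kind is a coupling with a
process that has independent vertices~\cite{BL, BMP, HMP, HK}; no auxiliary process
is needed here. Section~\ref{sec:discussion} compares the three arguments.

\smallskip

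Throughout, $G=(V,E)$ is a finite graph with minimum degree~$\delta(G)\geq 1$,
so that the \emph{neighborhood average}
$y_{N_v}=(\deg v)^{-1}\sum_{w\in N_v}y_w$ of a vector~$y\in\mathbb R^V$ over the
neighbors of~$v$ is defined. The transition matrix~$\Pi$ of the simple random walk
on~$G$ acts by~$(\Pi y)_v=y_{N_v}$, and~$\pi_{v,w}(s)=(\Pi^s)_{v,w}$.
Products of vectors and inequalities between vectors are taken coordinatewise.
For a real random variable~$R$ we write~$\norm{R}=(\E R^2)^{1/2}$.
Given~$f,g:[0,1]\to[0,1]$, put
\[
  \gamma(y,z)=y(1-f(z))+(1-y)g(z), \qquad y,z\in[0,1],
\]
and define~$\Gamma:[0,1]^V\to[0,1]^V$ by~$\Gamma(y)_v=\gamma(y_v,y_{N_v})$.

\begin{definition}
The \emph{occupancy process} is the Markov chain~$(X(t))_{t\geq0}$ on~$\{0,1\}^V$
such that, given~$X(t)$, the coordinates of~$X(t+1)$ are independent, with mean
vector~$\Gamma(X(t))$.
The \emph{deterministic process} is given by~$x(t+1)=\Gamma(x(t))$.
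\end{definition}

\subsection{Main results}
We begin with neighborhood averages.

\begin{theorem}[Random-Walk Bound] \label{thm:main}
Let~$f$ and~$g$ be $M$-Lipschitz, and let~$X(0)=x(0)\in\{0,1\}^V$ be deterministic.
For~$v\in V$ and~$t\geq0$ set
\begin{equation} \label{eq:B}
  B_v(t)=\sum_{s=0}^{t-1}\binom{t}{s+1}
    \pp{\sum_{w\in V}\frac{\pi_{v,w}(s)}{\sqrt{\deg w}}}M^s .
\end{equation}
Then
\[
  \E\abs{X_{N_v}(t)-x_{N_v}(t)}
  \leq\norm{X_{N_v}(t)-x_{N_v}(t)}\leq\tfrac12 B_v(t).
\]
\end{theorem}

The first inequality is Cauchy--Schwarz. The conclusion of~\cite[Theorem~1]{SMB},
under the same hypotheses, is~$\E\abs{X_{N_v}(t)-x_{N_v}(t)}\leq B_v(t)$.

For the second theorem, call a polynomial \emph{multi-affine} if it has degree at
most one in each variable.

\begin{definition}
For~$b\in[0,\infty)^V$, let~$\mathcal Q(b)$ be the set of real multi-affine
polynomials~$P$ that satisfy~$\abs{\partial_vP}\leq b_v$ on~$[0,1]^V$ for
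all~$v\in V$.
\end{definition}

\begin{theorem}[Polynomial Bound] \label{thm:poly}
Assume the hypotheses of Theorem~\ref{thm:main}. Let~$P\in\mathcal Q(b)$,
where~$\sum_vb_v\leq\lambda$ and~$(\sum_vb_v^2)^{1/2}\leq\rho$.
Then, for all~$t\geq0$,
\begin{align*}
  \norm{P(X(t))-P(x(t))}
  &\leq\frac{t\rho}{2}+\frac M2\sum_{s=0}^{t-1}\sum_{v\in V}b_vB_v(s)\\
  &\leq\frac t2\p{\rho+\lambda\,\frac{(1+M)^t-1}{\sqrt{\delta(G)}}}.
\end{align*}
\end{theorem}

For~$P(y)=\sum_WP_W\prod_{w\in W}y_w$ one may take~$b_v=\sum_{W\ni v}\abs{P_W}$,
so Theorem~\ref{thm:poly} covers the classes~$\mathcal P_d(\lambda,\rho)$ of
$d$-homogeneous polynomials in~\cite{SMB}.
For these classes, \cite[Theorem~2]{SMB} states the first-moment
bound~$C_{d,t}\,\rho(1+M\lambda)^t$, with a constant independent of~$G$.
Example~\ref{ex:regular} shows that this statement is false, and that a term of
order~$\lambda\,\delta(G)^{-1/2}$ is needed in general.

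\subsection{Consequences: tail bounds and dynamic random graphs}
Theorems~\ref{thm:main} and~\ref{thm:poly} are proved in Sections~\ref{sec:main}
and~\ref{sec:poly}. In Section~\ref{sec:tails} we change the norm in the first
proof and obtain Gaussian tails at the scale~$B_v(t)$.
In Section~\ref{sec:graphs} we apply the second theorem to subgraph densities of
dynamic random graphs.

\section{Proof of Theorem~\ref{thm:main}} \label{sec:main}
\noindent
A time step multiplies the error at each vertex by a deterministic factor
in~$[-1,1]$, and so turns a plain average into a weighted one.
We therefore allow all such weights from the start.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let~$\Delta(t)=X(t)-x(t)$ and~$h_v=(\deg v)^{-1/2}$, and define
\[
  Z_v(t)=\sup_{c\in[-1,1]^V}\norm{(c\,\Delta(t))_{N_v}},
\]
where the weights~$c$ are deterministic.
The choice~$c\equiv1$ gives~$\norm{\Delta_{N_v}(t)}\leq Z_v(t)$, so it suffices to
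show that~$Z(t)\leq B(t)/2$.
Writing~$X=X(t)$ and~$x=x(t)$, we have
\begin{align*}
  \Delta_w(t+1)
  ={}&X_w(t+1)-\gamma(X_w,X_{N_w}) \tag{i}\\
  &+\gamma(X_w,X_{N_w})-\gamma(X_w,x_{N_w}) \tag{ii}\\
  &+\gamma(X_w,x_{N_w})-\gamma(x_w,x_{N_w}). \tag{iii}
\end{align*}
Multiply by~$c_w$, average over~$w\in N_v$, and bound the norm of each line.
\begin{enumerate}[(i)]
\item Given~$X$, these terms are centered and independent, with variance at
most~$1/4$. Hence they are orthogonal in~$L^2$, and they contribute at
most~$h_v/2$.
\item The function~$\gamma(X_w,\cdot)$ is either~$1-f$ or~$g$, so the term at~$w$
has absolute value at most~$M\abs{\Delta_{N_w}(t)}$, and norm at most~$MZ_w(t)$.
These terms contribute at most~$M(\Pi Z(t))_v$.
\item The term at~$w$ equals~$a_w\Delta_w(t)$,
where~$a_w=1-f(x_{N_w})-g(x_{N_w})$ is deterministic and lies in~$[-1,1]$.
Since~$ca\in[-1,1]^V$, these terms contribute at most~$Z_v(t)$.
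\end{enumerate}
Taking the supremum over~$c$ gives
\begin{equation} \label{eq:step}
  Z(t+1)\leq\tfrac12h+M\Pi Z(t)+Z(t).
\end{equation}
In vector form, \eqref{eq:B} reads~$B(t)=\sum_{s\geq0}\binom{t}{s+1}(M\Pi)^sh$,
and by Pascal's rule
\[
  B(t+1)-B(t)=\sum_{s\geq0}\binom ts(M\Pi)^sh=h+M\Pi B(t).
\]
Thus~$B/2$ satisfies~\eqref{eq:step} with equality. Since~$Z(0)=B(0)=0$ and~$\Pi$
has non-negative entries, $Z(t)\leq B(t)/2$ follows by induction on~$t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}} \label{sec:poly}
\noindent
We use the same three terms, with~$\mathcal Q(b)$ in place of the weighted
averages. The one additional tool is a standard consequence of the Efron--Stein
inequality~\cite[Corollary~3.2]{BLM}: if a function of independent random variables
changes by at most~$b_v$ when only the variable indexed by~$v$ is changed, then its
variance is at most~$\frac14\sum_vb_v^2$.

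\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Every~$Q\in\mathcal Q(b)$ satisfies
\begin{equation} \label{eq:lip}
  \abs{Q(y)-Q(z)}\leq\sum_{v\in V}b_v\abs{y_v-z_v}, \qquad y,z\in[0,1]^V.
\end{equation}
In particular, $H(t)=\sup_{Q\in\mathcal Q(b)}\norm{Q(X(t))-Q(x(t))}$ is finite.
Write~$X=X(t)$ and~$x=x(t)$, and define the deterministic
map~$T:[0,1]^V\to[0,1]^V$ by~$T(y)_v=\gamma(y_v,x_{N_v})$.
As~$T(x)=x(t+1)$, for~$Q\in\mathcal Q(b)$ we have
\begin{align*}
  Q(X(t+1))-Q(x(t+1))
  ={}&Q(X(t+1))-Q(\Gamma(X)) \tag{i}\\
  &+Q(\Gamma(X))-Q(T(X)) \tag{ii}\\
  &+Q(T(X))-Q(T(x)). \tag{iii}
\end{align*}
\begin{enumerate}[(i)]
\item Given~$X$, this term is centered, because~$Q$ is multi-affine and the updates
are independent. By the variance bound above, its norm is at most~$\rho/2$.
\item By~\eqref{eq:lip}, this term has absolute value at
most~$M\sum_vb_v\abs{X_{N_v}-x_{N_v}}$. By Theorem~\ref{thm:main}, its norm is at
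most~$\frac M2\sum_vb_vB_v(t)$.
\item The map~$T$ acts on each coordinate by an affine function with slope
in~$[-1,1]$. Hence~$Q\circ T\in\mathcal Q(b)$, and this term has norm at
most~$H(t)$.
\end{enumerate}
Therefore~$H(t+1)\leq H(t)+\frac\rho2+\frac M2\sum_vb_vB_v(t)$.
Summing from~$H(0)=0$ gives the first inequality. The second follows from
$MB_v(s)\leq((1+M)^s-1)\,\delta(G)^{-1/2}$, which holds by~\eqref{eq:B} and the
binomial theorem.
\end{proof}

\begin{example}[The degree term is needed] \label{ex:regular}
Let~$G$ be $k$-regular, let~$1-f(z)=g(z)=\abs{z-1/2}$, and start
from~$X(0)=x(0)=0$. For~$P(y)=\abs{V}^{-1}\sum_vy_v$ we can take~$M=\lambda=1$
and~$\rho=\abs{V}^{-1/2}$.
Then~$x(1)\equiv1/2$ and~$x(2)\equiv0$, whereas~$X(1)$ consists of independent fair
bits. Thus~$\E X_v(2)=\E\abs{S}/(2k)$, where~$S$ is a sum of~$k$ independent
uniform signs. H\"older's inequality gives
$k^3=(\E S^2)^3\leq(\E\abs{S})^2\,\E S^4\leq3k^2(\E\abs{S})^2$, and so
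\begin{equation} \label{eq:lower}
  \E\abs{P(X(2))-P(x(2))}=\frac{\E\abs{S}}{2k}\geq\frac1{\sqrt{12k}}.
\end{equation}
The bound stated in~\cite[Theorem~2]{SMB} is~$4C_{1,2}\abs{V}^{-1/2}$, which
contradicts~\eqref{eq:lower} on long cycles.
The argument given there bounds the errors of neighborhood averages by a supremum
over~$\mathcal P_d(\lambda,\rho)$, a class that need not contain them.
\end{example}

\section{Application I: Gaussian Tails} \label{sec:tails}
\noindent
Outside step~(i), Section~\ref{sec:main} uses only that~$\norm{\cdot}$ is a norm
and that it is monotone, meaning that~$\abs{R}\leq\abs{R'}$
implies~$\norm{R}\leq\norm{R'}$. A stronger norm therefore gives a stronger result.

\begin{corollary} \label{cor:tails}
Under the hypotheses of Theorem~\ref{thm:main}, for all~$v\in V$, $t\geq1$,
and~$u\geq0$,
\[
  \P\p{\abs{X_{N_v}(t)-x_{N_v}(t)}>uB_v(t)}\leq3e^{-u^2}.
\]
\end{corollary}

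\begin{proof}
The Orlicz norm~$\norm{R}_\psi=\inf\{\sigma>0:\E e^{R^2/\sigma^2}\leq3\}$ is
monotone. Let~$k=\deg v$, and let~$R$ be the weighted average of the terms~(i) in
Section~\ref{sec:main}. Given~$X(t)$, it is a sum of~$k$ independent centered
variables, each confined to an interval of length~$1/k$.
Hoeffding's inequality~\cite{Hoe} gives~$\P(R^2>y)\leq2e^{-2ky}$ for~$y\geq0$,
whence
\[
  \E e^{kR^2}=1+\int_0^\infty ke^{ky}\,\P(R^2>y)\,dy\leq3 .
\]
So~$\norm{R}_\psi\leq h_v$. If~$Z$ is defined with~$\norm{\cdot}_\psi$,
then~\eqref{eq:step} holds with~$h$ in place of~$h/2$, and we
obtain~$\norm{\Delta_{N_v}(t)}_\psi\leq B_v(t)$.
Now apply Markov's inequality to~$\exp(\Delta_{N_v}(t)^2/B_v(t)^2)$.
\end{proof}

\section{Application II: Dynamic Random Graphs} \label{sec:graphs}
\noindent
Let~$G=L(K_n)$ be the line graph of the complete graph on~$n\geq3$ vertices, so
that~$X(t)$ is a random graph on~$[n]=\{1,\dots,n\}$.
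For a finite simple graph~$F$ and~$y\in[0,1]^{E(K_n)}$, the
\emph{homomorphism density} is
\[
  \hd(F,y)=n^{-\abs{V(F)}}\sum_{\varphi:V(F)\to[n]}\
    \prod_{\{i,j\}\in E(F)}y_{\{\varphi(i),\varphi(j)\}},
\]
where a factor with~$\varphi(i)=\varphi(j)$ is read as~$0$.

\begin{corollary} \label{cor:hom}
Under the hypotheses of Theorem~\ref{thm:main}, with~$G=L(K_n)$,
\[
  \E\abs{\hd(F,X(t))-\hd(F,x(t))}=O_{M,F,t}(n^{-1/2}).
\]
\end{corollary}

\begin{proof}
The non-injective maps~$\varphi$ contribute~$O_F(1/n)$, uniformly in~$y$.
The injective ones form a multi-affine polynomial. It belongs to~$\mathcal Q(b)$
with~$b\equiv2\abs{E(F)}n^{-2}$, because at most~$2\abs{E(F)}n^{\abs{V(F)}-2}$ maps
send an edge of~$F$ onto a given pair. Apply Theorem~\ref{thm:poly}
with~$\lambda=\abs{E(F)}$, $\rho=2\abs{E(F)}/n$, and~$\delta(G)=2n-4$.
\end{proof}

The exponent is optimal in general. Indeed, $\hd(K_2,\cdot)=(1-1/n)P$ for the
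polynomial~$P$ of Example~\ref{ex:regular}, and~\eqref{eq:lower} applies
with~$k=2n-4$. Thus~$n^{-1/2}$ must replace the rate~$n^{-1}$ stated
in~\cite[Corollary~2]{SMB}.

\section{Discussion and Concluding Remarks} \label{sec:discussion}
\noindent
We close by separating what is borrowed from what is new.

\subsection{The original argument}
The three terms in Section~\ref{sec:main} and their estimates correspond to those
in the proof of~\cite[Lemma~1]{SMB}, and the bound~$\abs{a_w}\leq1$ is used
in~\cite[Lemma~2]{SMB}. The obstacle identified in that paper is that the errors of
the plain averages at time~$t+1$ cannot be expressed through those at time~$t$.
Both of its inductions deal with the consequences.
The new ingredient here is the quantity~$Z_v(t)$, for which the obstacle does not
arise: no extra functionals have to be eliminated, no sum over earlier times
appears, and no paths have to be enumerated.

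A supremum over observables also occurs in~\cite[Section~3]{SMB}, over a class
defined by two global norms. Our classes are defined by one constraint per vertex,
which makes them invariant under step~(iii) and retains the geometry of the graph.
Measuring observables one coordinate at a time is in the spirit of Dobrushin's
comparison method~\cite{Dob}.

\subsection{Coupling}
Barbour, McVinish, and Pollett~\cite[Section~3]{BMP}, following~\cite{BL},
construct~$X$ together with a second process in which vertex~$v$ responds
to~$x_{N_v}(t)$ instead of~$X_{N_v}(t)$; see~\cite{HK} for continuous time.
One shows that the second process has independent coordinates and mean~$x(t)$.
One then bounds the probabilities that the processes disagree in terms of the
neighborhood errors, and the neighborhood errors in terms of those probabilities.
The resulting recursion~\cite[(3.25)]{BMP} has the same shape as~\eqref{eq:step}
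and is its closest predecessor known to us.
As printed, it carries the sum of the Lipschitz constants of~$f$ and~$g$, that is,
$2M$ in place of~$M$. This loss is avoidable, so the coupling can also be adapted
to prove~\cite[Theorem~1]{SMB}, and we do not claim better first-moment constants
than it would give.

The proof in Section~\ref{sec:main} does without the joint construction, the
analysis of the second process, and the passage between two kinds of error.
It also treats all monotone norms alike, whereas higher moments of the number of
disagreements call for further arguments; see~\cite[Lemma~3.6]{BMP}
and~\cite[Lemma~7]{HMP}.

\end{document}
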